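# A complexity dichotomy for inverse min–max basis problems under the weighted Hamming distance

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the inverse min–max problem under the weighted sum-type Hamming distance, and its two mixed versions, with spanning trees replaced by the bases of a fixed isomorphism-invariant matroid family on graphs or uniform hypergraphs. We determine the complexity for every such family. If the family is free, has bounded rank, or is a graph family of rank $n+O(1)$ on $n$ nodes, the three problems are solvable in strongly polynomial time with a rank oracle. For every other family they are NP-hard, and under the Exponential Time Hypothesis the sum-type problem has no constant-factor approximation. The hardness follows from a structure theorem: each of these other families contains, as efficiently constructible minors, all transversal matroids or all matroids representable over some prime field.

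**Keywords** Min–max spanning tree · Inverse problems · Hamming distance · Matroid families · Cogirth · Complexity dichotomy

## 1 Introduction

Let $k\ge2$ be a fixed integer and let $\Omega$ be a countably infinite set of nodes. An *edge* is a $k$-subset of $\Omega$, and a *$k$-graph* is a finite set of edges. A *matroid family* $\mathcal M$ assigns a matroid $\mathcal M(E)$ to each $k$-graph $E$, so that renaming nodes gives an isomorphism of matroids and deleting edges gives a restriction. We write $r$ for the rank function and $r_n$ for the rank of the complete $k$-graph on $n$ nodes. For a cost vector $c$ and a basis $T$, put $c^b(T)=\max_{e\in T}c_e$. A *min–max basis* minimizes $c^b$. For the graphic family and a connected graph, it is a min–max spanning tree.

In the inverse problem we are given a $k$-graph $E$ of positive rank, a basis $T^0$, costs $c$, weights $w\ge0$ and bounds $l,u\ge0$. Let $H(x,y)$ be $0$ if $x=y$ and $1$ otherwise. The *sum-type problem* asks for a vector $d$ such that

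(a) $T^0$ is a min–max basis under $d$;

(b) $-l_e\le d_e-c_e\le u_e$ for all $e\in E$;

(c) $\sum_e w_eH(c_e,d_e)$ is minimum.

The two *mixed problems* keep (a) and (b) and have a further input $M$. The first minimizes $\max_e w_eH(c_e,d_e)$ subject to $\sum_e w_eH(c_e,d_e)\le M$. The second minimizes the sum subject to the maximum being at most $M$.

For linear objectives and the $l_1$ and $l_\infty$ norms, Ahuja and Orlin [1] showed that tractability passes from a problem to its inverse. The Hamming distance has instead been studied one problem at a time. Liu and Yao [2] solved the sum-type problem for min–max spanning trees in strongly polynomial time. Liu and Wang [3] did the same for the bottleneck-type and the two mixed problems, and asked for the complexity of other inverse problems under this distance. Guan and Zhang [4] considered general inverse bottleneck problems.

Matroid families go back to Simões-Pereira [5] and Kalai [6]; see Garamvölgyi [7] for a recent account of the case $k=2$. Schmidt [8] showed that there are uncountably many. For matroids, the inverse problem is governed by the *cogirth*, the minimum weight of a cocircuit. Geelen and Kapadia [9] gave a randomized algorithm for the cogirth of perturbed graphic matroids. Cong et al. [10] extended tree-packing methods, which go back to Karger [11], to matroids whose cogirth is within a constant factor of their strength. Computing the cogirth is NP-hard for duals of transversal matroids [12] and for binary matroids [13]. Cong et al. [14] recently proved this for the plane rigidity family, even without weights. Geelen and Nelson [15] showed that a matroid spanned by a clique is close to a frame matroid unless it has a large uniform or projective minor. To our knowledge, no classification covering all families was known, even for $k=2$.

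We give such a classification. Call $\mathcal M$ *elementary* if

- every $k$-graph is independent ($\mathcal M$ is *free*), or
- $r_n$ is bounded, or
- $k=2$ and $r_n=n+O(1)$.

**The three problems are strongly polynomial, given a rank oracle, for every elementary family (Theorem 3.1). They are NP-hard for every other family (Theorem 5.1).**

Thus the results of [2,3] extend to the bicircular and even-cycle families. Unless P = NP, they do not extend to unions of two or more spanning trees, to rigidity in any dimension at least two, or to any non-free family of unbounded rank with $k\ge3$. The last case includes the hypergraphic matroids and the simplicial matroids over every field.

The main step is Theorem 4.2: a non-elementary family contains all transversal matroids, or all matroids representable over a prime field, as minors that can be built in polynomial time. Its proof uses only symmetry and the matroid axioms.

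The rest of the paper proceeds as follows. Section 2 describes the structure of an arbitrary family. Section 3 treats the elementary families. Section 4 proves the structure theorem, and Sect. 5 derives the hardness results. Section 6 contains closing remarks.

Throughout, $\mathcal M$ is fixed, and algorithms and reductions may use finitely many constants depending on it. We write $w(X)=\sum_{e\in X}w_e$ and follow [16] for matroid terminology. A *cut* of a $k$-graph $E$ is a subset whose deletion lowers the rank, that is, a subset containing a cocircuit.

## 2 Preliminary results

The following lemma is immediate from the definitions.

**Lemma 2.1** *A basis $T$ of $E$ is a min–max basis under $d$ if and only if $\{e: d_e<d^b(T)\}$ does not span $E$.*

We regard $\mathcal M$ as a single finitary matroid on all edges: a set spans $e$ if a finite subset does. Infinite sets may be contracted, and contracted elements are kept as loops. Sets are *skew* if independent subsets, one from each, are always disjoint with independent union. Contracting one of two skew sets does not change the matroid on the other. Given a basis, the *support* of an element is the smallest subset of the basis that spans it.

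We use one standard fact on quotients [16, Sect. 7.3].

**(Q)** Two matroids on the same finite set are equal if they have the same rank and $\mathrm{cl}_1(A)\subseteq\mathrm{cl}_2(A)$ for all $A$.

In the rest of this section, $\mathcal M$ is not free and $r_n$ is unbounded. Split $\Omega$ into two infinite sets $U$ and $B$. The *level* of an edge $e$ is $|e\cap U|$. Let $Z_i$ be the set of edges of level at most $i$, and let $j\ge 0$ be least such that $Z_j$ spans all edges. We claim that
$$1\le j\le k-1 .$$
Indeed, put one edge of a circuit inside $U$ and all other nodes of the circuit in $B$. Then $Z_{k-1}$ spans this edge, and by symmetry every edge of level $k$. If $j=0$, a finite subset of $Z_0$ spans some edge inside $U$. Permuting $U$ shows that it spans all of them, so $r_n$ would be bounded.

Put $N=\mathcal M/Z_{j-1}$. By symmetry and the choice of $j$, no edge of level $j$ is a loop of $N$. The following *moving principle* is our basic tool.

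> If a finite set $A$ spans $e$ in $N$, and $\varphi$ is an injective map on their nodes that sends nodes of $B$ into $B$, then $\varphi(A)$ spans $\varphi(e)$ in $N$.

To see this, take a finite $F\subseteq Z_{j-1}$ such that $A\cup F$ spans $e$ in $\mathcal M$. Extend $\varphi$ by sending the remaining nodes of $F$ to unused nodes of $B$. No level increases, so $\varphi(F)\subseteq Z_{j-1}$.

A *kernel* is a $j$-subset $S$ of $U$. Let $V_S=\{e:e\cap U=S\}$, and let $\overline V_S$ be the union of the sets $V_{S'}$ with $S'\ne S$. A *sunflower at $S$* is a set of edges that contain $S$ and are pairwise disjoint outside $S$.

**Lemma 2.2** *There is an integer $D\ge1$ such that the following hold in $N$.*

(a) *The sets $V_S$ are skew, and each has rank $D$.*

(b) *Every edge $e$ is spanned by the sets $V_S$ with $S\subseteq e$.*

(c) *Let $A$ be a sunflower of $D$ edges at $S$. Then $V_S$ is spanned by $A$ together with the sets $V_{S'}$, where $S'\neq S$ ranges over the kernels contained in edges of $A$.*

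*Proof* For any finite set of nodes under consideration, let $\varphi_S$ move those in $U\setminus S$ to unused nodes of $B$ and fix the others. This map fixes the edges of $V_S$ and turns those of $\overline V_S$ into loops. So if $e\in V_S$ is spanned by $A\cup\overline V_S$ with $A\subseteq V_S$, it is spanned by $A$. This proves skewness.

For (b), take a finite set of level-$j$ edges spanning $e$, and move its nodes in $U\setminus e$ to $B$.

By symmetry, all $V_S$ have the same rank $D\ge1$, possibly infinite. We claim that a finite sunflower at $S$ with at most $D$ edges is independent in $N/\overline V_S$. By applying $\varphi_S$, it suffices to show that such a sunflower inside $V_S$ is independent in $N$. Suppose that $i<D$ of its edges span another one. Permuting $B$, they span every edge of $V_S$ that avoids their nodes in $B$. These edges include a copy of an independent set of size $i+1$, a contradiction.

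Next take an edge $e$ with $S\subseteq e\subseteq U$. In $N/\overline V_S$ it is spanned by a finite set $A_0\subseteq V_S$. Permuting $U\setminus S$, the same $A_0$ spans every such edge. These edges contain arbitrarily large sunflowers because $j<k$. The claim gives $D\le|A_0|$, which completes (a).

For (c), contract the listed sets $V_{S'}$. By (b), $A$ then lies in the span of $V_S$, which has rank $D$. By the claim, $A$ is independent. Hence $A$ spans $V_S$. □

The next lemma makes the contraction of $Z_{j-1}$ finite and effective. For a finite node set $W$, let $Z[W]$ be the set of edges of $Z_{j-1}$ inside $W$.

**Lemma 2.3** *If $|W\cap B|$ exceeds a constant depending on $\mathcal M$, then $N$ and $\mathcal M/Z[W]$ agree on the edges inside $W$. A basis of $Z[W]$ can be computed in time polynomial in $|W|$, without an oracle.*

*Proof* Fix $D$ disjoint $(k-j)$-subsets of $B$, with union $B_0$. By symmetry assume $B_0\subseteq W$. Joining them to a kernel $S$ gives a sunflower $\beta_S$, which is a basis of $V_S$ in $N$.

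Each edge $e$ is spanned in $\mathcal M$ by the sets $\beta_S$ with $S\subseteq e$, together with a finite set $F_e\subseteq Z_{j-1}$. After moving nodes to $B$, we may assume that all nodes of $F_e$ in $U$ belong to $e$. There are only finitely many edges up to permutations of $U$ and of $B\setminus B_0$, so $F_e$ can be chosen of bounded size. If $W\cap B$ is large enough and $e\subseteq W$, we can therefore place $F_e$ inside $W$.

Thus the sets $\beta_S$ with $S\subseteq W$ span all edges inside $W$ in $\mathcal M/Z[W]$. Their union is independent in $N$. So the two matroids have equal rank, and (Q) applies.

For the second assertion, order $W$ with the nodes of $B$ first, and order $Z[W]$ lexicographically. The edges not spanned by earlier edges form a basis. The nodes of an edge $e$ and the border between $B$ and $U$ divide the rest of $W$ into $k+2$ gaps. The level of $e$ and the vector of gap sizes determine whether $e$ is spanned by earlier edges. If it is, it remains so when gaps are enlarged. By Dickson's lemma, an upward closed subset of $\mathbb N^{k+2}$ has finitely many minimal vectors. Hence each edge can be tested against a fixed finite list. □

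If $k=2$, then $j=1$ and $F_e$ lies inside $B$. Permuting $U$, we obtain one finite set $F_0\subseteq Z_0$ such that
$$F_0\cup\beta_{\{x\}}\cup\beta_{\{y\}}\ \text{ spans } xy \text{ in }\mathcal M\quad\text{for all distinct }x,y\in U. \tag{1}$$
With Lemma 2.2(a) this gives $D(n-D)\le r_n\le Dn+|F_0|$. So $D$ is the dimensionality of [7], and a non-free graph family of unbounded rank is elementary exactly when $D=1$.

## 3 Problems on elementary families

**Lemma 3.1** *For every elementary family there is a constant $\gamma\ge1$ with the following property. If $F\subseteq E$, $\rho=r(E)-r(F)>0$ and $w\ge0$, then $E$ has a cut of weight at most $\gamma\,w(E\setminus F)/\rho$.*

*Proof* For the free family take the lightest edge of $E\setminus F$. For a family of bounded rank take $E\setminus F$.

Now let $k=2$ and $D=1$. Place $E$ inside $U$, write $\beta_{\{x\}}=\{f_x\}$, and let $A$ consist of the edges $f_x$ for the nodes $x$ of $E$. Put $\kappa=|F_0|$. By (1), $r(E\cup A)\le|A|+\kappa$, while $r_N(E\cup A)=|A|$. The function $r-r_N$ is nondecreasing, by submodularity. Hence $r_N(E)\ge r(E)-\kappa$, and $E$ has rank at least $\rho-\kappa$ in $N/F$.

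Consider the components of $F$ on the node set of $E$. By Lemma 2.2(c), the edges $f_x$ of one component are all loops or all parallel in $N/F$. By Lemma 2.2(a,b), different components give skew sets. Choose one non-loop $f_x$ from each component that has one. This gives a basis $A'$ of $E\cup A$ in $N/F$, in which each edge of $E$ has support of size at most two.

For $f\in A'$, let $X_f\subseteq E\setminus F$ be the set of edges whose support contains $f$. At least $\rho-\kappa$ of these sets are nonempty. A nonempty $X_f$ is not spanned by $E\setminus X_f$ in $N/F$, hence not in $\mathcal M$, so it is a cut.

If $\rho>\kappa$, one of these cuts has weight at most
$$\frac{2w(E\setminus F)}{\rho-\kappa}\le\frac{2(\kappa+1)\,w(E\setminus F)}{\rho}.$$
If $\rho\le\kappa$, the cut $E\setminus F$ satisfies the last bound. □

Given this inequality, minimum cuts can be found by the packing method of [10,11]. We include the argument for completeness.

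**Lemma 3.2** *For an elementary family, a minimum weight cut can be found in deterministic strongly polynomial time with a rank oracle.*

*Proof* Let $m=|E|$, and assume $m\ge\gamma$. Let $X^*$ be a minimum weight cocircuit, of weight $\lambda$. Let $\tau$ be the least weight in a maximum weight basis. Then $\tau\le\lambda\le m\tau$. If $\tau=0$, the edges of weight zero form a cut. Otherwise put
$$a_e=\min\{\lfloor 2mw_e/\tau\rfloor,\,2m^2\},\qquad \mu=m\lambda/\tau .$$
The integers $a_e$ can be found with polynomially many comparisons. Every cut $X$ has $a(X)\ge\min\{2m^2,2\mu-m\}\ge\mu$, and $a(X^*)\le2\mu$.

Edmonds' theorem [17] states that a matroid on $E$ has $t$ disjoint bases if and only if $|E\setminus F|\ge t(r(E)-r(F))$ for all $F$. A maximum packing can be found in polynomial time. Apply this with $a_e$ parallel copies of each edge $e$. By Lemma 3.1, the packing has at least $\lfloor\mu/\gamma\rfloor\ge\mu/(2\gamma)$ bases. One of them, $T$, has $|T\cap X^*|\le4\gamma$.

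The hyperplane $E\setminus X^*$ is then the closure of $(T\setminus Y)\cup Y'$ for some sets $Y,Y'$ of size at most $4\gamma$. We try all $T$ in the packing and all such $Y,Y'$, and keep the lightest nonempty complement of a closure. □

We now use the threshold scheme of [2,3]. Put $p_0=\max_{e\in T^0}(c_e-l_e)$ and
$$P=\{p_0\}\cup\{c_e:e\in T^0,\ c_e>p_0\},\qquad T^0(p)=\{e\in T^0:c_e>p\},\qquad E(p)=\{e\in E:c_e<p\}.$$

**Algorithm 1**

*Step 1* For each $p\in P$ such that $E(p)$ does not span $E$, set $X_p=\emptyset$.

*Step 2* For each other $p\in P$, give $e\in E(p)$ the weight $w_e$ if $c_e+u_e\ge p$, and $w(E)+1$ otherwise. Find a minimum cut $X_p$ of $E(p)$. Discard $p$ if its weight exceeds $w(E)$.

*Step 3* If no $p$ remains, report infeasibility. Otherwise choose $p$ minimizing $w(T^0(p)\cup X_p)$. Output $d_e=p$ on this set and $d_e=c_e$ elsewhere.

**Theorem 3.1** *For every elementary family, the sum-type problem and both mixed problems can be solved in deterministic strongly polynomial time with a rank oracle. The exponent depends on the family.*

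*Proof* The output of Algorithm 1 respects the bounds. It has $d_e\le p$ on $T^0$, and $\{e:d_e<p\}=E(p)\setminus X_p$ does not span $E$. So it is feasible.

Conversely, let $d$ be feasible and let $q=d^b(T^0)\ge p_0$. Let $p$ be the largest member of $P$ with $p\le q$. Every edge of $T^0(p)$ has $c_e>q$ and is therefore changed by $d$. Every edge of $X=\{e\in E(p):d_e\ge q\}$ is also changed, and has $c_e+u_e\ge p$. By Lemma 2.1, $E(p)\setminus X$ does not span $E$. Hence $p$ is not discarded and $w(X_p)\le w(X)$. As $X$ and $T^0(p)$ are disjoint, the output is optimal.

The condition $\max_e w_eH(c_e,d_e)\le\theta$ is imposed by setting $l_e=u_e=0$ whenever $w_e>\theta$. Taking $\theta=M$ solves the second mixed problem. Trying every $\theta\in\{0\}\cup\{w_e:e\in E\}$ solves the first. □

## 4 Minors of non-elementary families

A *realization* of a finite matroid $K$ in a matroid $Q$ is a pair $(C,X)$ of disjoint finite sets, with $C$ independent, together with an isomorphism from $K$ to $(Q/C)|X$. Realizations can be composed.

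We first show that a non-elementary family can impose a relation on any three of infinitely many independent elements, in a symmetric way. We then show that such a relation yields either generic linear combinations or addition in a prime field.

Let $Q$ be a finitary matroid with a fixed basis. A *gadget* consists of a finite set $\Gamma$ of elements and two disjoint finite subsets of the basis, the *terminals* $X$ (at least two) and the *interior* $J$, such that
$$\Gamma\subseteq\mathrm{cl}(X\cup J),\qquad|\Gamma|=|J|+1,\qquad\Gamma\cup(X-x)\text{ spans }X\cup J\ \text{ for each }x\in X .$$
By counting, each set $\Gamma\cup(X-x)$ is independent. Extend $X$ by a subset $\Gamma^\circ\subseteq\Gamma$ to a basis of $\mathrm{cl}(X\cup J)$. The single element of $\Gamma\setminus\Gamma^\circ$ is the *output* of the gadget.

**Lemma 4.1** *Consider gadgets with pairwise disjoint interiors. Let $X_0$ be a subset of the basis that contains all terminals and avoids all interiors.*

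(a) *The union $C$ of the sets $\Gamma^\circ$ is independent and skew to $X_0$.*

(b) *In $Q/C$, the support of each output in $X_0$ is exactly its set of terminals.*

(c) *Let $Y$ consist of outputs and elements of $X_0$. The matroid $(Q/C)|Y$ is unchanged if we contract $\Gamma^\circ$ only for the gadgets whose outputs lie in $Y$.*

*Proof* Replacing each interior by its set $\Gamma^\circ$ gives another basis of $Q$. This proves (a). Each output is spanned by its own $\Gamma^\circ\cup X$, which gives (c). It is not spanned by $\Gamma^\circ\cup(X-x)$, which gives (b). □

**Definition 4.1** A *ternary system* is a finitary matroid on elements $x_a$ and $g(a,b,c)$, where $a,b,c$ are distinct indices in $\mathbb N$, such that the $x_a$ form a basis, $g(a,b,c)$ has support $\{x_a,x_b,x_c\}$, and every permutation of the indices is an automorphism.

**Theorem 4.1** *If $\mathcal M$ is not elementary, there is a ternary system whose restriction to the first $n$ indices has a realization in $\mathcal M$ computable in time polynomial in $n$.*

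*Proof* A *pin* of a kernel $S$ will mean an edge of $V_S$ whose nodes in $B$ are used nowhere else in the construction. Choose disjoint kernels $S_a$, $a\in\mathbb N$, each with an order on its nodes and with $D$ pins. Call one of these pins $x_a$, and contract the other $D-1$ in $N$. By Lemma 2.2, the $x_a$ together with bases of the other sets $V_S$ form a basis of the resulting matroid.

For each ordered triple $(a_1,a_2,a_3)$ we build a gadget $\Gamma$ with terminals $x_{a_1},x_{a_2},x_{a_3}$. All its nodes outside the $S_{a_i}$ are new. Its interior $J$ consists of the bases of $V_S$ for the kernels $S\notin\{S_{a_1},S_{a_2},S_{a_3}\}$ contained in its edges. Lemma 2.2(b) then gives the first condition on a gadget.

*Case 1* $k=2$. Here $j=1$ and $D\ge2$. Take a new node $t\in U$. Let $\Gamma$ consist of the three edges joining $t$ to the $S_{a_i}$ and of $D-2$ pins of $\{t\}$. Then $|\Gamma|=D+1=|J|+1$.

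Two of the three edges, together with the pins, form a sunflower at $\{t\}$. By Lemma 2.2(c), $\Gamma$ and two terminals span $V_{\{t\}}$. The third edge forms a sunflower with the contracted pins of the third terminal, so that terminal is spanned as well.

*Case 2* $k\ge3$. Take an edge $h$ on new nodes, of level $\max\{3,j+1\}\le k$. It contains three distinct kernels $R_1,R_2,R_3$. For $i=1,2,3$, list the nodes of $R_i$ followed by those of $S_{a_i}$. Complete each of the $j$ runs of $j+1$ consecutive nodes to an edge, using new nodes of $B$. Call these *path edges*.

Call the runs of $j$ consecutive nodes *active* kernels. Call every other kernel contained in $h$ or in a path edge *passive*. An active kernel of list $i$ other than $R_i$ contains a node of $S_{a_i}$, and a path edge of list $i$ meets $h$ only inside $R_i$. So each path edge contains exactly two active kernels, consecutive in its list, and $h$ contains exactly three.

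Let $\Gamma$ consist of

- the edge $h$ and the $3j$ path edges;
- $D-1$ pins for each of the $3j$ active kernels other than the $S_{a_i}$;
- $D$ pins for each passive kernel.

Then $|\Gamma|=|J|+1$.

Consider the span of $\Gamma$ and two terminals. It contains $V_S$ for each passive $S$. If $S$ is active, its $D-1$ pins form a sunflower with any path edge containing $S$, and with $h$ if $S\subseteq h$. We can therefore apply Lemma 2.2(c) repeatedly: along the two lists from the given terminals to $h$, then across $h$, and then along the third list. Thus the span contains $J$ and the third terminal.

In both cases each interior kernel contains a new node, so different gadgets have disjoint interiors. Use the same pattern and the same choice of output for all triples, and call the outputs $g(a_1,a_2,a_3)$. Contract all sets $\Gamma^\circ$. Each permutation of the indices extends to a permutation of $\Omega$ preserving $U$ and the contracted edges. So Lemma 4.1 gives a ternary system.

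For $n$ indices, only their own pins and their $O(n^3)$ gadgets need be contracted, by Lemmas 4.1(c) and 2.2(a). By Lemma 2.3, we may replace $Z_{j-1}$ by a computable basis of $Z[W]$ with $|W|=O(n^3)$. □

Fix a ternary system $\mathcal P$. A *link* $L(a,b)$ is a gadget of $\mathcal P$ with terminals $x_a,x_b$. A *copy* is obtained by renaming indices injectively. A link with interior $J$ spans a hyperplane of $\mathrm{cl}(J+x_a+x_b)$, and together with either terminal it spans this whole flat. Two links that share one terminal and no other index combine to a link between their other terminals.

Call $L(a,b)$ *loose* if two copies with the same ordered terminals and disjoint interiors together span $x_a$. Otherwise call it *tight*.

We shall often use the following observation. An element containing a new index is skew to the set of all elements on the old indices.

**Lemma 4.2** *If $\mathcal P$ has a loose link, then a realization in $\mathcal P$ of any transversal matroid can be computed in polynomial time from a presentation.*

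*Proof* Let $L$ be loose. Let $a\ne b$ be old indices, and let $A$ be a finite set of elements on old indices. Put
$$\Delta=L(a,a')\cup\{g(a',b,c)\},$$
where $a'$, $c$ and the interior $J$ of $L=L(a,a')$ are new. The set $\Delta$ has $|J|+2$ elements, and together with $x_a,x_b$ it spans the $|J|+2$ new basis elements. So it is independent and skew to the old elements. We claim that
$$x_c\in\mathrm{cl}(A\cup\Delta)\iff x_a,x_b\in\mathrm{cl}(A). \tag{2}$$

The implication from right to left is clear. For the converse, let $\varrho$ denote rank in $\mathcal P$, and put $A'=A+g(a',b,c)+x_c$. The two added elements are independent and skew to the old elements. If $A\cup\Delta$ spans $x_c$, then
$$\varrho(A'\cup L)=\varrho(A\cup\Delta)=\varrho(A)+|J|+2=\varrho(A')+|J| .$$
By symmetry, the same holds for a copy $L'$ from $a$ to $a'$ with another new interior. Submodularity gives
$$\varrho(A'\cup L\cup L')\le\varrho(A')+2|J| .$$
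Since $L$ is loose, $L\cup L'$ spans $x_a$, $x_{a'}$ and both interiors. The left side therefore equals $\varrho(A'+x_a+x_{a'})+2|J|$. So $A'$ spans $x_a$ and $x_{a'}$, and hence also $x_b$. By skewness, $A$ spans $x_a$ and $x_b$. This proves (2).

A presentation assigns to each element $y$ a set $\{a_1,\dots,a_t\}$ of initial indices. Treat the elements one at a time. For $y$, contract $x_{c_0}$ for a new index $c_0$. For $i=1,\dots,t$, apply the construction to the pair $(a_i,c_{i-1})$, contract $\Delta$, and call the new index $c_i$. Represent $y$ by $x_{c_t}$.

These contractions do not change the matroid on earlier elements. By (2), a set of earlier elements spans $y$ exactly when it spans $x_{a_1},\dots,x_{a_t}$. This rule determines the matroid inductively. The same rule holds if the initial $x_a$ are unit vectors and $y$ is a combination of $x_{a_1},\dots,x_{a_t}$ with new indeterminate coefficients. Those combinations represent the transversal matroid [16, Sect. 11.2]. □

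When all links are tight, we can define equality and addition.

**Lemma 4.3** *Suppose that all links of $\mathcal P$ are tight. Then there is a finitary matroid $\mathcal P'$ on a basis $\{x_a\}$ and elements $\mathrm{eq}(a,b)$, $\mathrm{sum}(a,b,c)$, with distinct arguments from a countably infinite index set, that has the following properties.*

(a) *It is invariant under permutations of the indices, and the support of each element is given by its arguments.*

(b) $\mathrm{eq}(a,b)$ *spans* $\mathrm{eq}(b,a)$*, and* $\{\mathrm{eq}(a,b),\mathrm{eq}(b,c)\}$ *spans* $\mathrm{eq}(a,c)$.

(c) $\{\mathrm{sum}(a,b,c),x_b\}$ *spans* $\mathrm{eq}(a,c)$*, and* $\{\mathrm{sum}(a,b,c),x_a\}$ *spans* $\mathrm{eq}(b,c)$.

(d) *Its restriction to $n$ indices can be realized in $\mathcal P$ in time polynomial in $n$.*

*Proof* Consider the links
$$L_1(t,a)=\{g(t,z,a),x_z\},\qquad L_2(t,a)=\{g(z,t,a),x_z\},$$
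where each copy has its own interior index $z$. Form the gadgets
$$\Theta(a,b)=L_1(t,a)\cup L_1(t,b),\qquad \Sigma(a,b,c)=L_1(a',a)\cup L_2(b',b)\cup\{g(a',b',c)\},$$
whose terminals are given by their arguments.

Split the indices into two infinite parts, one of which is called *main*. For every ordered pair and triple of main indices, take a copy of $\Theta$ or $\Sigma$ with a private interior from the other part. Choose outputs uniformly, call them $\mathrm{eq}(a,b)$ and $\mathrm{sum}(a,b,c)$, and contract the rest of each gadget. Lemma 4.1 gives (a) and (d).

Let $L$ be any link. Let $\Theta'=L(t',a)\cup L(t',b)$ be a link formed from two copies of $L$, with interior disjoint from that of $\Theta=\Theta(a,b)$. We claim that
$$\Theta'\text{ spans }\mathrm{eq}(a,b)\text{ once }\Theta^\circ\text{ is contracted}. \tag{3}$$
The set $\Theta\cup\Theta'$ consists of two copies of one link from $t$ to $t'$, one through $a$ and one through $b$. By tightness it does not span $x_t$, and therefore it does not span $x_a$. In $\mathcal P/\Theta^\circ$, the set $\Theta'$ still spans a hyperplane of the flat generated by its terminals and interior. This flat contains $\mathrm{eq}(a,b)$. If (3) failed, $\Theta'+\mathrm{eq}(a,b)$ would span $x_a$, a contradiction.

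For (b), take $L_1(t',a)\cup L_1(t',b)\cup L_1(t',c)$ on seven main indices. These six elements do not span $x_a$, since otherwise they would span seven independent elements. By (3) they span all elements $\mathrm{eq}$ on $a,b,c$. Hence those elements have rank at most two, and $\{\mathrm{eq}(a,b),\mathrm{eq}(b,a)\}$ has rank at most one. The elements $\mathrm{eq}(a,b)$ and $\mathrm{eq}(b,c)$ are independent by their supports, so (b) follows.

For (c), after the contractions $\mathrm{sum}(a,b,c)$ spans all of $\Sigma(a,b,c)$. Together with $x_b$ it spans $x_{b'}$. Thus the two elements span both $L_1(a',a)$ and $\{g(a',b',c),x_{b'}\}$, which is a copy $L_1(a',c)$. Now (3) gives $\mathrm{eq}(a,c)$. The second assertion follows in the same way with $L_2$. □

The next proof is a coordinatization argument, in the spirit of von Staudt's construction of arithmetic from incidence.

**Lemma 4.4** *For $\mathcal P'$ as in Lemma 4.3, there is a prime field $\mathbb F$ such that a realization in $\mathcal P'$ of the column matroid of any matrix over $\mathbb F$ can be computed in polynomial time.*

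*Proof* A *program* $\Pi$ has a finite nonempty set $I$ of input indices and a finite sequence of elements of $\mathcal P'$. Each element contains exactly one index that is neither an input nor used earlier. The program is *forward* if this index is always the last argument. The elements of $\Pi$ are independent. In $\mathcal P'/\Pi$, the $x_i$ with $i\in I$ form a basis for the elements on the indices of $\Pi$.

Give each index $a$ of $\Pi$ a *value* $v_a\in\mathbb Z^I$. Inputs receive the unit vectors. The elements $x_c$, $\mathrm{eq}(a,c)$ and $\mathrm{sum}(a,b,c)$ are read as $v_c=0$, $v_a=v_c$ and $v_a+v_b=v_c$.

*Claim.* If a forward program has all values in $\{0,1\}^I$, and $v_c=v_{c'}$ with $c\ne c'$, then it spans $\mathrm{eq}(c,c')$.

Fix $i\in I$, and let $F_i$ be the closure of $\Pi\cup\{x_h:h\in I-i\}$. Induction along the program, using Lemma 4.3(a–c), shows the following.

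- If $v_a(i)=0$, then $x_a\in F_i$.
- If $v_a(i)=1$, then $a=i$ or $\mathrm{eq}(i,a)\in F_i$.

In either case we obtain $\mathrm{eq}(c,c')\in F_i$. So in $\mathcal P'/\Pi$ the support of $\mathrm{eq}(c,c')$ omits every input, and this element is a loop. The claim follows.

*An abelian group.* Let $A$ be a set of elements on a finite set of old indices. Add countably many elements, one at a time and each with exactly one new index. Arrange that some $x_o$ is added and that, for all distinct indices $a,b$ that are old or ever used, each of
$$\mathrm{eq}(a,c),\qquad\mathrm{sum}(a,b,c),\qquad\mathrm{sum}(a,c,b)$$
is added for infinitely many $c$. Let $F$ be the closure of the resulting set. An element on the old indices lies in $F$ only if $A$ spans it.

On the indices involved, write $a\sim b$ if $a=b$ or $\mathrm{eq}(a,b)\in F$. This is an equivalence relation with infinite classes. Define $[a]+[b]=[c]$ whenever $\mathrm{sum}(a,b,c)\in F$.

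This operation is well defined. For two such triples with six distinct indices and $a\sim a'$, $b\sim b'$, apply the claim to the program
$$\mathrm{eq}(a,a'),\quad\mathrm{eq}(b,b'),\quad\mathrm{sum}(a,b,c),\quad\mathrm{sum}(a',b',c').$$
If the triples overlap, compare each with a third triple disjoint from both.

Commutativity and associativity also follow from the claim. Choose distinct representatives as inputs, and compute both sides of the law by a forward program inside $F$. All values in this program are $0$–$1$ vectors. By Lemma 4.3(c), $[o]$ is neutral, and the elements $\mathrm{sum}(a,c,o)$ provide negatives.

We have obtained an abelian group $G$ in which $[a]=0$ if and only if $x_a\in F$. Every element of $A$, read as an equation, holds in $G$.

*The field.* For each prime $p$, fix a forward program $\Pi_p$ with one input $a$ and an index $c$ of value $p$. In $\mathcal P'/\Pi_p$, the element $x_c$ is a loop or is parallel to $x_a$. Every flat $F$ as above contains a copy of $\Pi_p$ with any prescribed input.

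If $x_c$ is a loop for some $p$, then $pG=0$ for every group $G$ constructed above, and we put $\mathbb F=\mathrm{GF}(p)$. Otherwise every such $G$ is torsion-free, and we put $\mathbb F=\mathbb Q$.

*The realization.* Let $\Pi$ be any program and $Y$ a set of its indices. Suppose that $v_c$ lies in the $\mathbb F$-span of $\{v_y:y\in Y\}$. Form $G$ from $A=\Pi\cup\{x_y:y\in Y\}$. In $G$ we have $[a]=\sum_{i\in I}v_a(i)[i]$ for every index $a$ of $\Pi$, and $[y]=0$ for $y\in Y$. By the choice of $\mathbb F$, it follows that $[c]=0$. So $A$ spans $x_c$.

Thus, on the elements $x_a$ of the program's indices, closure in $\mathcal P'/\Pi$ contains linear closure of the values over $\mathbb F$. Both matroids have rank $|I|$, so they are equal by (Q).

Finally, represent the columns of the given matrix by integer vectors, clearing denominators if $\mathbb F=\mathbb Q$. By copying, doubling, adding and subtracting, a program of polynomial size produces them as the values of distinct indices. □

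**Theorem 4.2** *Every non-elementary family $\mathcal M$ has at least one of the following properties.*

(1) *Every transversal matroid has a realization in $\mathcal M$.*

(2) *For some prime field $\mathbb F$, every $\mathbb F$-representable matroid has a realization in $\mathcal M$.*

*The realizations can be computed from a presentation or a matrix, respectively, in deterministic polynomial time and without an oracle.*

*Proof* Take the ternary system of Theorem 4.1. If it has a loose link, apply Lemma 4.2. Otherwise apply Lemmas 4.3 and 4.4. Then compose the realizations. □

## 5 Problems on non-elementary families

We use two published results.

- Cheng and Wan [18] proved that, over any fixed finite field, it is NP-hard to approximate the minimum distance of a linear code within any constant factor.
- Manurangsi's theorem [19] implies the following under the Exponential Time Hypothesis (ETH). For no fixed $\varepsilon>0$ can a polynomial-time algorithm, given a graph and $t$, distinguish graphs with a $t$-clique from graphs in which any $t$ nodes induce at most $\varepsilon\binom t2$ edges.

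**Theorem 5.1** *For every non-elementary family, the sum-type problem and both mixed problems are NP-hard, even if $w\equiv1$, $l\equiv0$ and $c,u\in\{0,1\}^E$. Under ETH, no polynomial-time algorithm approximates the sum-type problem within a constant factor on these instances.*

*Proof* Let $K$ be a matroid of positive rank with a known basis, and let $\lambda(K)$ be the least size of a cocircuit. Suppose that we have a realization $(C,X)$ in $\mathcal M$ of the direct sum of $K$ and a parallel pair $\{f,f'\}$. Define an instance as follows.

- $E=C\cup X$, with $w\equiv1$ and $l\equiv0$.
- $T^0$ consists of $C$, $f$ and the known basis of $K$.
- $c_f=1$, and all other costs are $0$.
- $u_e=1$ on the elements of $K$, and $u_e=0$ elsewhere.

Every $d$ within the bounds has $d^b(T^0)=1$, and the edges of $C+f'$ keep cost $0$. By Lemma 2.1, $d$ is feasible exactly when the edges raised to $1$ contain a cocircuit of $K$. So the sum-type optimum is $\lambda(K)$. The second mixed problem with $M=1$ has the same optimum. The first mixed problem is feasible exactly when $\lambda(K)\le M$.

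Adding a parallel pair as a direct summand preserves both classes in Theorem 4.2. It remains to choose $K$.

*Case 1* Theorem 4.2(2) holds with $\mathbb F$ finite. Let $K$ be the column matroid of a generator matrix of a code. Then $\lambda(K)$ is the minimum distance, and [18] applies.

*Case 2* Theorem 4.2(1) holds, or (2) holds with $\mathbb F=\mathbb Q$. We use a variant of the clique reduction in [12]. Take a graph with $\nu$ nodes and $m$ edges, and an integer $2\le t\le\nu$ with $\binom t2\le m$. Put $q=\binom t2-1$ and $s=m(\nu+3)$. Let $\tau$ be the least number of nodes covered by $q+1$ edges. Then $\tau\ge t$, with equality exactly when there is a $t$-clique.

Let $K_0$ have the $m$ graph edges as a basis, together with the following further elements.

- For each node $v$, there are $s$ elements $y_{v,1},\dots,y_{v,s}$ in the span of the edges at $v$. Any $\deg(v)$ of them span those edges.
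- There are $q$ elements $z_1,\dots,z_q$ that form a basis together with any $m-q$ graph edges.

Generic linear combinations give a transversal matroid with these properties. Vandermonde coefficients give a rational matrix of polynomial size with the same properties. Put $K=K_0/\{z_1,\dots,z_q\}$. Any $m-q$ graph edges form a basis of $K$. We obtain the required realization from Theorem 4.2 by adding the $z_i$ to the contracted set.

A hyperplane of $K$ misses at least $q+1$ graph edges. For each node $v$ that they cover, it contains at most $m$ of the $y_{v,i}$. Conversely, deleting $q+1$ graph edges and all $y_{v,i}$ at the nodes that they cover leaves rank at most $m-q-1$. Therefore
$$(s-m)\tau\le\lambda(K)\le s\tau+m. \tag{4}$$
Since $s>m(t+2)$, we have $\lambda(K)\le st+m$ if and only if $\tau=t$. This proves NP-hardness.

By (4), a constant-factor approximation of $\lambda(K)$ estimates $\tau$ within a constant factor. If $\tau\le\alpha t$, averaging shows that some $t$ nodes induce at least $\binom t2/(2\alpha^2)$ edges. So such an approximation would make the distinction excluded by [19]. □

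*Remark* The hardness also holds without modification bounds if two weights are allowed. Give the edges of $C+f+f'$ the weight $|E|+1$. A solution that leaves these edges unchanged must still change a cocircuit of $K$.

The same dividing line has a meaning independent of complexity assumptions. The *strength* of a weighted matroid is the minimum of $w(E\setminus F)/(r(E)-r(F))$ over non-spanning sets $F$. In a graph the minimum cut is at most twice the strength, which underlies tree packing [10,11].

**Corollary 5.1** *The weighted cogirth is at most a constant times the strength, for all weighted $k$-graphs of positive rank, if and only if $\mathcal M$ is elementary.*

*Proof* Lemma 3.1 gives one direction. Suppose that $\mathcal M$ is not elementary. By Theorem 4.2, it realizes all uniform matroids $U_{n,2n}$, or the matroids of a sequence of asymptotically good codes over a finite field. Along either sequence, $\lambda(K)\,r(K)/|E(K)|$ is unbounded. In a realization $(C,X)$, give $X$ unit weights and give each edge of $C$ the weight $|X|+1$. The cogirth is then $\lambda(K)$, while the strength is at most $|X|/r(K)$. □

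## 6 Concluding remarks

We have classified the sum-type and the two mixed inverse min–max problems for all matroid families on graphs and uniform hypergraphs. Apart from the free and bounded families, the tractable ones are exactly the graph families of rank $n+O(1)$, unless P = NP.

Two questions remain open. First, our hard instances use either frozen edges or two different weights, so the case of unit weights without bounds is not classified. Second, Lemmas 4.2–4.4 apply to any ternary system, while Sect. 2 uses the fact that all edges have the same type. It would be interesting to know whether the dichotomy extends to directed, coloured or multipartite structures.
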